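# Exact Velocity Balancing of Variable-Speed Unicycle Agents on Oval Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $N$ agents with adjustable speeds can travel forward around a prescribed oval, that is, a smooth simple closed curve of positive curvature, while the vector sum of their velocities stays exactly zero. We prove that three agents suffice on every oval. For each $N\ge3$, we find the exact set of points at which the centroid can be held by a motion whose speeds are bounded above and away from zero and whose agents stay uniformly separated. This set is open and convex, and is given by a formula involving the Wigner caustic of the orbit. Each of its points is attained by an evenly spaced formation in a suitable phase variable. On a circle, this variable comes from a product of Möbius transformations. On a nonconvex smooth simple closed curve, all sufficiently large groups can be balanced, but no group size works for all such curves. Finally, we give distributed controllers that reach these motions exponentially over any undirected connected graph, inside any simply connected geofence containing the orbit. The controllers do not enforce inter-agent separation during the transient.

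## I. Introduction

### A. Motivation and Background

A group of agents is *balanced* when their velocities add up to zero, so that the centroid stands still although every agent keeps moving. Balancing allows vehicles that cannot hover to hold a position collectively, and it is one of the two basic patterns of collective motion [2], [3]. On a circle, a uniformly rotating regular polygon achieves it.

Singh and Jain [1] studied unicycles on a circular orbit inside a non-concentric circular boundary. They made the circles concentric by a Möbius transformation and coordinated the phases in the transformed plane. They found that synchronization survives the return to the physical plane, whereas balancing in general does not.

This raises a question that precedes controller design. When the geometry is not rotationally symmetric, is the loss of balance caused by the choice of transformation, or is there a real obstruction? Given an orbit, a number $N$ and a point $c$, can $N$ agents circulate forward with their centroid fixed at $c$? We answer this question for all ovals.

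### B. Related Work

Balanced circular formations of unit-speed agents were developed in [2], [3], and extended to unequal constant speeds in [4]. For convex loops [5] and polar curves with boundary constraints [6], the balanced quantity is a phase proportional to arc length. As with the Möbius phase of [1], balancing this phase need not fix the physical centroid. Recent work treats geofenced circumnavigation on circles of different radii [7].

In geometry, placing *stationary* weights on a closed curve with a prescribed centroid is treated in [8]. Centroids of moving polygons have been studied for Poncelet families in conics [9], [10]. For polygons inscribed in a circle, the connections with Blaschke products and positive quadrature are well established [11], [12], and our result for circles is an application of that theory. The Wigner caustic, or middle hedgehog, is also a known object [13]. To our knowledge, neither the existence of balanced forward motion on a general oval nor the set of its centroids has been determined before.

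### C. Methodology

At each instant, the velocities of a balanced group on an oval are the sides of a convex polygon. We show that the long-time average of this polygon is a copy of the orbit. Splitting the polygon into triangles then gives a necessary condition on the centroid.

For sufficiency, we treat three agents by continuation and then add agents one at a time. In each step, the gaps of the old formation serve as barriers for those of the new one, and a fixed-point argument closes the motion. The resulting phase variable defines a transformed plane in which a standard controller applies.

### D. Main Contributions

Let $K$ be the region bounded by an oval, and let $x(\varphi)$ be its boundary point with outer normal $e^{i\varphi}$. Define

$$
P=\bigcap_{\varphi}\big(x(\varphi)+x(\varphi+\pi)+\operatorname{int}K\big),\qquad
\Omega_N=\frac{P+(N-3)K}{N}. \tag{1}
$$

Our main result, Theorem 1, states that $\Omega_N$ is nonempty for every $N\ge3$, and that it is exactly the set of centroids of admissible balanced motions (Definition 1). Allowing stops, collisions or overtaking can add only boundary points of $\Omega_N$.

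Theorem 2 gives closed-form motions on a circle, including motions that hold higher moments fixed. Theorem 3 shows that no uniform bound on the group size survives without convexity. Theorem 4 provides the controllers, and shows that no other controller can enlarge the set of centroids beyond $\overline{\Omega}_N$ for forward motion at speeds bounded above and away from zero.

## II. Preliminaries

### A. Notations and Graph Theory

We identify the plane with $\mathbb C$ and write $\langle z,w\rangle=\Re(\bar zw)$. Smooth means $C^\infty$, and sums of sets are Minkowski sums. The support function of a compact convex set $Q$ is $h_Q(\nu)=\max_{z\in Q}\langle z,\nu\rangle$.

An *orbit* $\mathcal C$ is a smooth regular simple closed curve, and $K$ is the closed region that it bounds. A *parametrization* of $\mathcal C$ is an anticlockwise diffeomorphism $\mathbb R/2\pi\mathbb Z\to\mathcal C$.

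The interaction graph is undirected and connected. Its Laplacian $\mathcal L$, with rows $\mathcal L_k$, is positive semidefinite with kernel spanned by $\mathbf 1_N$.

### B. Ovals and Convex Polygons

An *oval* is an orbit whose curvature is everywhere positive. Its parametrization by the outer normal angle satisfies

$$
x'(\varphi)=\varrho(\varphi)\,ie^{i\varphi},\qquad \varrho>0.
$$

We write $m(\varphi)=x(\varphi)+x(\varphi+\pi)$. The curve $m/2$ is the Wigner caustic [13].

The next lemma uses the classical decomposition of a convex polygon into triangles and segments [14]. Sides may have zero length or equal directions.

**Lemma 1.** *Let $N\ge3$, and let $(\psi_j)_{j\in\mathbb Z}$ be nondecreasing with $\psi_{j+N}=\psi_j+2\pi$. Let $w_k=a_kie^{i\psi_k}$, where $a_k\ge0$ and $\sum_{k=1}^Nw_k=0$. Put $y_j=w_1+\dots+w_j$, extended $N$-periodically, and $Q=\operatorname{conv}\{y_j\}$. Define $y(\varphi)=y_j$ for $\psi_j\le\varphi<\psi_{j+1}$. Then:*

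*(a) $h_Q(e^{i\varphi})=\langle y(\varphi),e^{i\varphi}\rangle$ for all $\varphi$.*

*(b) There is $q\in\mathbb C$ such that*

$$
q-y(\varphi)-y(\varphi+\pi)\in Q\ \ \text{for all }\varphi,\qquad
\sum_{j=1}^Ny_j-q\in(N-3)Q. \tag{2}
$$

*Proof.* (a) We have $\langle w_k,e^{i\varphi}\rangle=a_k\sin(\varphi-\psi_k)$. Hence, in one tour of the vertices starting at $y(\varphi)$, the functional $\langle\cdot,e^{i\varphi}\rangle$ first decreases and then increases back to its initial value.

(b) Fix the angles. The points $y_j$ depend linearly on $a=(a_k)$, and by (a) so does $h_Q$. Thus (2) is preserved when two vectors $a$ and their points $q$ are added. It suffices to treat the extreme rays of the cone $\{a\ge0:\sum a_ke^{i\psi_k}=0\}$. These have at most three nonzero entries, so $Q$ is a segment or a triangle.

Choose three distinct indices in $\{1,\dots,N\}$ whose points $y_j$ include all vertices of $Q$, and let $q$ be the sum of these three points. The second inclusion in (2) is then immediate.

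The points $y(\varphi)$ and $y(\varphi+\pi)$ do not change when $\varphi$ is increased slightly. For generic $\varphi$ they are the unique maximizer and minimizer of $\langle\cdot,e^{i\varphi}\rangle$ on $Q$. So they are always two different vertices, and subtracting them from $q$ leaves the third chosen point. ∎

**Lemma 2.** *For every oval, $P$ is nonempty, open and convex, and $\overline P=\bigcap_\varphi(m(\varphi)+K)$.*

*Proof.* Convexity is clear, and openness follows from compactness of the range of $m$.

Choose $0<\varepsilon<\min\varrho$. The curve $x(\varphi)-\varepsilon e^{i\varphi}$ is an oval bounding a region $K'\subset\operatorname{int}K$, and it has the same function $m$. Approximate $K'$ by inscribed polygons. Each is a translate of a polygon as in Lemma 1, and (2) is preserved if $Q$ is translated by $b$ and $q$ by $3b$.

The resulting points $q$ lie in $3K'$, so they have a limit point $q_0$. For each $\varphi$, the support points of the polygons converge to the unique support point of $K'$. Hence $q_0-m(\varphi)\in K'$ for all $\varphi$, and $q_0\in P$.

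Finally, if $q\in\bigcap_\varphi(m(\varphi)+K)$, then the half-open segment $(q,q_0]$ lies in $P$. This gives the formula for $\overline P$. ∎

## III. System Description, Balanced Motion and Problem Formulation

### A. Agent Model

We use the model of [1],

$$
\dot r_k=v_ke^{i\theta_k},\qquad \dot v_k=u_k,\qquad \dot\theta_k=\omega_k,\qquad k=1,\dots,N, \tag{3}
$$

with position $r_k\in\mathbb C$, speed $v_k>0$, heading $\theta_k$, and inputs $u_k,\omega_k$.

### B. Characterization of Balanced Motion

**Definition 1.** Let $x$ be any parametrization of an orbit. A *weakly balanced motion with centroid $c$* is a family $r_k(t)=x(\varphi_k(t))$, $t\ge0$, with $\sum_kr_k(t)\equiv Nc$, where the functions $\varphi_k$ are locally Lipschitz and nondecreasing, and at least one is unbounded. It is an *admissible balanced motion* if, in addition, it is $C^1$, its speeds lie in a compact subinterval of $(0,\infty)$, and its inter-agent distances are bounded away from zero.

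**Definition 2.** A parametrization $g$ is *$N$-balancing with centroid $c$* if

$$
\sum_{k=1}^N g\Big(s+\frac{2\pi k}{N}\Big)=Nc\quad\text{for all }s. \tag{4}
$$

Such a $g$ gives the admissible balanced motion $r_k(t)=g(t+2\pi k/N)$, which is evenly spaced in the phase $s$.

We will construct $g$ as follows. Let $g_0$ be a parametrization, and suppose that smooth functions $s_k:\mathbb R\to\mathbb R$, $k\in\mathbb Z$, satisfy

$$
\dot s_k>0,\quad s_{k+N}=s_k+2\pi,\quad s_k(t+2\pi)=s_{k+1}(t),\quad \sum_{k=1}^Ng_0(s_k)\equiv Nc. \tag{5}
$$

Then $g(s)=g_0(s_0(Ns))$ is a parametrization satisfying (4).

### C. Problem Description

**Problem 1.** Given $\mathcal C$ and $N$, find all centroids of admissible balanced motions. For each such centroid, steer the agents (3) to a balanced motion with that centroid, without leaving a prescribed geofence.

Two agents can be balanced only if $\mathcal C$ is centrally symmetric, because $r_2=2c-r_1$. We therefore consider $N\ge3$.

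## IV. Achievable Centroids on an Oval

**Theorem 1.** *Let $\mathcal C$ be an oval and $N\ge3$.*

*(a) The set $\Omega_N$ in (1) is nonempty, open and convex.*

*(b) The following are equivalent:*

- *(i) $c\in\Omega_N$;*
- *(ii) there is an $N$-balancing parametrization with centroid $c$;*
- *(iii) there is an admissible balanced motion of $N$ agents with centroid $c$.*

*(c) The centroid of every weakly balanced motion of $N$ agents lies in $\overline{\Omega}_N$.*

Part (a) follows from Lemma 2. We prove (c) next, and then (b).

### A. Averaging the Velocity Polygon

*Proof of Theorem 1(c).* Translating $K$ translates $\Omega_N$ by the same vector, so we may take $c=0$.

*Step 1: sorting.* Define

$$
\psi_j(t)=\min\Big\{\varphi:\ \sum_{k=1}^N\Big\lfloor\frac{\varphi-\varphi_k(t)}{2\pi}\Big\rfloor\ge j\Big\}.
$$

This lists the points $\varphi_k(t)+2\pi\mathbb Z$ in increasing order, with multiplicity, and $\psi_{j+N}=\psi_j+2\pi$. Each $\psi_j$ is locally Lipschitz, nondecreasing and unbounded. We relabel the agents by setting $r_k=x(\psi_k)$.

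For almost every $t$, the vectors $w_k=\dot r_k$ satisfy the hypotheses of Lemma 1. Let $y_j(t)$, $y(\varphi,t)$ and $Q(t)$ be the associated objects.

*Step 2: two averages.* Since $y_j$ is the derivative of the bounded function $r_1+\dots+r_j$,

$$
\int_0^T\sum_{j=1}^Ny_j(t)\,dt=O(1)\qquad(T\to\infty). \tag{6}
$$

Next, we have

$$
y(\varphi,t)=\sum_{k=1}^N\Big\lfloor\frac{\varphi-\psi_k}{2\pi}\Big\rfloor w_k .
$$

Indeed, both sides are $2\pi$-periodic in $\varphi$. For $\psi_j\le\varphi<\psi_{j+1}$ with $1\le j\le N$, the right side is $-\sum_{k=j+1}^Nw_k=y_j$.

Fix $\varphi$, and let $G(\psi)=\lfloor(\varphi-\psi)/2\pi\rfloor\,(x(\psi)-x(\varphi))$. The second factor vanishes at every jump of the first, so $G$ is a primitive of $\lfloor(\varphi-\psi)/2\pi\rfloor x'(\psi)$. Put $L=\psi_1(T)/2\pi$. At time $T$, each floor equals $-L+O(1)$. Since $\sum_kx(\psi_k)=0$,

$$
\int_0^Ty(\varphi,t)\,dt=\sum_kG(\psi_k(T))+O(1)=NL\,x(\varphi)+O(1). \tag{7}
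$$

By Lemma 1(a), we also get $\int_0^Th_{Q(t)}(\nu)\,dt=NL\,h_K(\nu)+O(1)$ for every $\nu$.

*Step 3: separation.* Suppose that $0\notin\overline P+(N-3)K$. By Lemma 2 and compactness, there are finitely many angles $\beta_l$ such that the sets $-(N-3)K$ and $m(\beta_l)+K$ have no common point. Their Cartesian product is compact and convex and misses the diagonal. Strict separation gives vectors $\nu_l$, with sum $\nu$, such that

$$
\sum_l\big[\langle m(\beta_l),\nu_l\rangle+h_K(\nu_l)\big]+(N-3)h_K(\nu)<0. \tag{8}
$$

On the other hand, (2) gives, for almost every $t$,

$$
\begin{aligned}
&\sum_l\big[\langle y(\beta_l,t)+y(\beta_l+\pi,t),\nu_l\rangle+h_{Q(t)}(\nu_l)\big]+(N-3)h_{Q(t)}(\nu)\\
&\qquad\ge\langle q,\nu\rangle+\Big\langle\sum_jy_j(t)-q,\nu\Big\rangle=\Big\langle\sum_jy_j(t),\nu\Big\rangle .
\end{aligned}
$$

Integrate over $[0,T]$, divide by $NL$, and let $T\to\infty$. By (6) and (7), the left side of (8) is nonnegative, which is a contradiction. ∎

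### B. Three Agents

**Lemma 3.** *For each $q\in P$, there is a $3$-balancing parametrization with centroid $q/3$.*

*Proof.* Put $\varphi_4=\varphi_1+2\pi$ and $S=\sum_{k=1}^3x(\varphi_k)$. Let $U_t$ be the open triangle defined by

$$
\varphi_1+\varphi_2+\varphi_3=t,\qquad \varphi_{k+1}-\varphi_k<\pi\quad(k=1,2,3).
$$

On $U_t$, all three gaps lie in $(0,\pi)$, so the three tangent vectors positively span the plane. The kernel of $dS$ is therefore spanned by a vector with positive entries. This vector is transversal to $U_t$, so $S|_{U_t}$ is a local diffeomorphism.

On $\partial U_t$, some gap equals $\pi$. There $S\in m(\varphi)+\mathcal C$ for some $\varphi$, and so $S\ne q$.

For $\lambda\in[0,1]$, consider the oval $x_\lambda=(1-\lambda)x+\lambda e^{i\varphi}$, with region $K_\lambda$, and the point $q_\lambda=(1-\lambda)q$. We have

$$
q_\lambda-m_\lambda(\varphi)=(1-\lambda)(q-m(\varphi))\in\operatorname{int}K_\lambda,
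$$

so both observations hold for every $\lambda$. By compactness and the implicit function theorem, the number of solutions of $S_\lambda=q_\lambda$ in $U_t$ is independent of $\lambda$. At $\lambda=1$ this number is one, because three unit vectors with zero sum are equally spaced.

Hence $S=q$ has a unique solution in each $U_t$, and it is smooth in $t$. Its derivative lies in $\ker dS$ and has entries summing to one, so the entries are positive. Uniqueness gives $\varphi_k(t+2\pi)=\varphi_{k+1}(t)$. Thus (5) holds. ∎

### C. Adding One Agent

Let $n\ge3$, and let $g$ be an $n$-balancing parametrization of the oval. Put $\ell=2\pi/n$, so that

$$
\sum_{j=1}^ng(s+j\ell)=q,\qquad \sum_{j=1}^ng'(s+j\ell)=0 \tag{9}
$$

for a constant $q$. Let $N=n+1$. A *configuration* is a sequence $\mathbf s=(s_k)_{k\in\mathbb Z}$ with $s_{k+N}=s_k+2\pi$, viewed as a point of $\mathbb R^N$. Define

$$
d_k=\ell-(s_{k+1}-s_k),\qquad
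\mathcal D=\{\mathbf s:d_k\ge0\ \text{for all }k\},\qquad
\zeta(\mathbf s)=\sum_{k=1}^Ng(s_k)-q .
$$

Note that $\sum_{k=1}^Nd_k=\ell$.

Call $\mathbf s\in\mathcal D$ *degenerate* if $n-1$ consecutive $d_k$ vanish. Then $n$ of the agents are placed as in (9), so $\zeta$ is the position of the remaining agent. Consequently,

$$
\zeta(\mathbf s)\in\mathcal C\quad\text{for degenerate }\mathbf s. \tag{10}
$$

Let $\mathcal D_*$ be the set of nondegenerate points of $\mathcal D$. On $\mathcal D_*$ the agents occupy distinct points, since a zero gap means that one $d_k$ equals $\ell$ and the others in its period vanish.

A tangent vector $V=(V_k)$ at $\mathbf s$, indexed $N$-periodically, is *null* if $d\zeta(V)=\sum_{k=1}^NV_kg'(s_k)=0$. It is *inward* if $V_k>V_{k+1}$ whenever $d_k=0$.

**Lemma 4.** *At each $\mathbf s\in\mathcal D_*$, there is an inward null vector with all entries positive, and another with all entries negative.*

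*Proof.* For each $j$, let $j_*\le j$ be the smallest index with $d_{j_*}=\dots=d_{j-1}=0$, where $j_*=j$ if $d_{j-1}>0$. Nondegeneracy gives $j-j_*\le n-2$. Put

$$
R_j=\sum_{k=j_*}^jg'(s_k).
$$

We claim that, for every $\nu\ne0$, some $j$ satisfies $\langle\nu,R_j\rangle>0$.

Because $\mathcal C$ is an oval, there are $\alpha<\beta<\alpha+2\pi$ such that $\langle\nu,g'\rangle$ is positive on $(\alpha,\beta)$ and negative on $(\beta,\alpha+2\pi)$. We have $\beta-\alpha>\ell$. Otherwise the $n\ge3$ numbers $\langle\nu,g'(\alpha+j\ell)\rangle$ would be nonpositive with at most two of them zero, contradicting (9).

Let $j$ be the last index with $s_j<\beta$. All gaps are at most $\ell$, so $s_j\in(\alpha,\beta)$. If $s_{j_*}\ge\alpha$, then every term of $\langle\nu,R_j\rangle$ is nonnegative and the last is positive.

Suppose instead that $s_{j_*}<\alpha$. By (9), $-R_j$ is the sum of $g'$ over the nonempty list

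$$
s_j+\ell,\ \ s_j+2\ell,\ \ \dots,\ \ s_{j_*}+2\pi-\ell .
$$

These points lie in $[\beta,\alpha+2\pi)$, because $s_j+\ell\ge s_{j+1}\ge\beta$. Hence $\langle\nu,R_j\rangle\ge0$, with equality only if the list consists of the single point $\beta$. In that case $j-j_*=n-2$ and $d_j=0$, which contradicts nondegeneracy. This proves the claim.

The origin is therefore interior to $\operatorname{conv}\{R_1,\dots,R_N\}$, so $\sum_{j=1}^N\lambda_jR_j=0$ with all $\lambda_j>0$. Extend $\lambda$ periodically and set

$$
V_k=\sum_{j:\ j_*\le k\le j}\lambda_j .
$$

This vector is positive and null. If $d_k=0$, then $V_k=\lambda_k+V_{k+1}$, so it is inward.

The argument did not use the orientation of $g$. Applying it to $\tilde g(s)=g(-s)$ and $\tilde s_k=-s_{-k}$ gives a positive vector $\tilde V$. Then $V_k=-\tilde V_{-k}$ is negative, null and inward. ∎

**Lemma 5.** *For every $z\in\operatorname{int}K$, there is an $(n+1)$-balancing parametrization with centroid $(q+z)/(n+1)$.*

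*Proof.* *Step 1: vector fields.* Let $\sigma=\sum_{k=1}^Ns_k$. The shift $(\mathsf T\mathbf s)_k=s_{k+1}$ preserves $\mathcal D_*$ and $\zeta$, and increases $\sigma$ by $2\pi$.

Three distinct points of an oval cannot all have parallel tangents. Thus $d\zeta$ has rank two near $\mathcal D_*$, and the null vectors form a smooth bundle there. The sign and inwardness conditions of Lemma 4 are convex and persist locally. A partition of unity on the quotient by $\mathsf T$ therefore gives smooth, shift-invariant null fields $V^+$ and $V^-$ near $\mathcal D_*$. They are inward on $\mathcal D_*$ and have positive and negative entries, respectively. Normalize them so that $d\sigma(V^\pm)=\pm1$. Then $I=V^++V^-$ is null and inward, and it preserves $\sigma$.

Let $\Delta=\mathcal D\cap\{\sigma=0\}$, which is a compact simplex in the coordinates $d_k$. The set $\Delta_*=\Delta\cap\mathcal D_*$ is nonempty. It is convex, because $d_k$ vanishes at a proper convex combination only if it vanishes at both endpoints.

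Since $V^+$ is null and transversal to $\{\sigma=0\}$, the restriction of $d\zeta$ to this hyperplane is onto. Let $A(\mathbf s)$ be a smooth right inverse. For $w\in\mathbb C$, set

$$
E_w(\mathbf s)=A(\mathbf s)w+\mu(\mathbf s)\,|w|\,I(\mathbf s).
$$

We choose the smooth function $\mu>0$ so large that $E_w$ is inward on $\Delta_*$ for all $w\ne0$. A constant suffices locally, and the local choices can be patched. We have $d\zeta(E_w)=w$.

*Step 2: a retraction.* From any point of $\Delta_*$, the fields $E_w$ move $\zeta$ in any chosen direction without leaving $\Delta$. So, for $\nu\ne0$, the function $\langle\nu,\zeta\rangle$ attains its maximum over $\Delta$ only at degenerate points. By (10), it is smaller than $h_K(\nu)$ on $\Delta_*$. Hence $\zeta(\Delta_*)\subset\operatorname{int}K$.

Given $\mathbf s\in\Delta_*$, follow $E_w$ for unit time with the fixed vector $w=z-\zeta(\mathbf s)$. The value of $\zeta$ runs along a compact segment in $\operatorname{int}K$. By inwardness and (10), the trajectory stays in a compact subset of $\Delta_*$, and so exists up to time one. Its endpoint $\mathsf R(\mathbf s)$ depends continuously on $\mathbf s$ and belongs to

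$$
\mathcal F=\Delta\cap\zeta^{-1}(z).
$$

Thus $\mathcal F$ is a nonempty compact subset of $\Delta_*$, and $\mathsf R$ is the identity on $\mathcal F$.

*Step 3: closing the motion.* Start in $\mathcal F$ and follow $V^+$ for time $2\pi$. The trajectory keeps $\zeta=z$, so it remains in $\mathcal D_*$ for the same reasons, and it ends on $\{\sigma=2\pi\}$. Applying $\mathsf T^{-1}$ defines a continuous map $\Pi:\mathcal F\to\mathcal F$.

The map $\Pi\circ\mathsf R$ sends the compact convex set $\operatorname{conv}\mathcal F\subset\Delta_*$ into $\mathcal F$. By Brouwer's theorem it has a fixed point. This point lies in $\mathcal F$, so it is fixed by $\Pi$. The trajectory of $V^+$ through it satisfies $\mathbf s(t+2\pi)=\mathsf T\mathbf s(t)$ and extends to all real $t$. This is (5), with $Nc=q+z$. ∎

### D. Completion of the Proof and Examples

*Proof of Theorem 1(b).* (i)⇒(ii). Since $P$ is open, we can write $Nc=q+(N-3)z$ with $q\in P$ and $z\in\operatorname{int}K$. Apply Lemma 3, and then apply Lemma 5 a total of $N-3$ times.

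(ii)⇒(iii) was noted after Definition 2.

(iii)⇒(i). Modulo $2\pi$, the motion $\boldsymbol\varphi(t)$ stays in a compact set of configurations of distinct points. Near this set, the linear map $\lambda\mapsto\sum_k\langle\lambda,x'(\varphi_k)\rangle x'(\varphi_k)$ is invertible. For small $w\in\mathbb C$, the implicit function theorem gives a smooth $\lambda(\boldsymbol\varphi,w)$, vanishing at $w=0$, such that

$$
\tilde\varphi_k=\varphi_k+\langle\lambda(\boldsymbol\varphi,w),x'(\varphi_k)\rangle
\quad\text{satisfies}\quad
\sum_kx(\tilde\varphi_k)=\sum_kx(\varphi_k)+w .
$$

The map $\boldsymbol\varphi\mapsto\tilde{\boldsymbol\varphi}$ tends to the identity in $C^1$ as $w\to0$. By the speed bounds, the perturbed agents still move forward when $w$ is small. Part (c) then shows that a neighborhood of $c$ lies in $\overline{\Omega}_N$. An open convex set is the interior of its closure, so $c\in\Omega_N$. ∎

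**Example 1.** If $K=-K$, then $m\equiv0$ and $\Omega_N=(1-2/N)\operatorname{int}K$. On the unit circle, the exact condition is $|c|<1-2/N$.

**Example 2.** The area centroid of $K$ need not belong to $\Omega_3$. For small $\delta>0$, let $Q$ be the quadrilateral with vertices $A=-\delta(1+i)$, $B=1$, $1+i$ and $D=i$. Take ovals converging to $Q$, and let $q$ be a limit of points of their sets $P$.

Each of the pairs $\{A,B\}$ and $\{A,D\}$ consists of the unique maximizer and minimizer on $Q$ of some linear functional. Hence $q-A-B$ and $q-A-D$ lie in $Q$. These points differ by $B-D$, and the functional $\Re z-\Im z$ shows that they must be $D$ and $B$. Thus $\Omega_3$ shrinks to the point $(A+B+D)/3=(1-\delta)(1+i)/3$, whereas the area centroid is close to $(1+i)/2$.

## V. Circular and Nonconvex Orbits

### A. Products of Möbius Transformations

On the unit circle the construction is explicit, and it extends to higher moments. For $|a|<1$, let $b_a(z)=(z-a)/(1-\bar az)$. The necessity argument below is the standard one for positive quadrature on the circle; compare [12, Theorem 3.1].

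**Theorem 2.** *Let $1\le M<N$ and $p_1,\dots,p_M\in\mathbb C$. There is a $C^1$ anticlockwise motion of $N$ distinct agents on the unit circle, with positive speeds and $\sum_kr_k^{\,l}\equiv p_l$ for $l=1,\dots,M$, if and only if there are $a_1,\dots,a_{N-M-1}$ in the open unit disk with $\sum_ja_j^{\,l}=p_l$ for $l=1,\dots,M$. In that case one such motion is $r_k(t)=g(t+2\pi k/N)$, where the parametrization $g$ is given by*

$$
B(g(s))=e^{iNs},\qquad B(z)=z^{M+1}\prod_jb_{a_j}(z). \tag{11}
$$

*Proof.* On the circle, $\arg B$ has positive derivative and total increase $2\pi N$. Hence (11) defines a parametrization, and the $r_k(t)$ are the $N$ solutions of $B(z)=\tau$, where $\tau=e^{iNt}$. They are the roots of

$$
z^{M+1}\prod_j(z-a_j)-\tau\prod_j(1-\bar a_jz).
$$

The second term has degree at most $N-M-1$. By Newton's identities, the first $M$ power sums of these roots equal those of the $a_j$.

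Conversely, fix an instant of such a motion, and scale the speeds so that $\sum_kv_k=1$. Differentiating the moments gives $\sum_kv_kr_k^{\,l}=0$ for $1\le l\le M$. Therefore

$$
H(z)=\sum_kv_k\frac{r_k+z}{r_k-z}=1+O(z^{M+1}).
$$

This rational function has degree $N$ and positive real part in the disk. On the circle it is imaginary, apart from its poles $r_k$. So $(H-1)/(H+1)$ is a Blaschke product of degree $N$, with a zero of order at least $M+1$ at the origin and value $1$ at each $r_k$. It is a unimodular multiple of a function $B$ as in (11), and the same use of Newton's identities completes the proof. ∎

**Example 3.** With the smaller root $\alpha$, the transformation in [1] is a constant multiple of $b_{-\alpha}$. An evenly spaced formation in that transformed plane consists of the solutions of $b_{-\alpha}(z)^N=\tau$. By Vieta's formula, its physical centroid is

$$
-\alpha+\frac{(1-\alpha^2)\alpha^{N-1}\tau}{1-\alpha^N\tau},
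$$

which moves as $\tau$ rotates. Replacing two of the $N$ factors by $z$ gives $B=z^2b_{-\alpha}^{N-2}$, and the centroid is then fixed at $-(N-2)\alpha/N$.

For the data of [1], namely $\alpha=1/2$ and $N=5$, this centroid is $-3/10$. The speed $N/|B'|$ ranges from $5/11$ at the narrowest part of the corridor to $5/3$ at the widest. The agents thus still slow down near the boundary, and they are exactly balanced.

### B. The Role of Convexity

**Theorem 3.** *(a) For every orbit and every $c$ in the interior of its convex hull, an $N$-balancing parametrization with centroid $c$ exists for all sufficiently large $N$.*

*(b) For every $N$, there is a star-shaped orbit that carries no weakly balanced motion of $N$ or fewer agents.*

The proof is given in the Appendix.

## VI. Control Design in Transformed Plane

### A. Model Equivalence

Let $g$ be an $N$-balancing parametrization of an orbit. Let the geofence $\mathcal Z\supset K$ be a simply connected open set, and choose any $o\in\operatorname{int}K$.

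The set $\mathcal Z$ is diffeomorphic to the plane, and $K$ is a smoothly embedded disk. Any two orientation-preserving embeddings of a closed disk in the plane differ by a diffeomorphism of the plane [15, Chapter 8]. Hence there is a diffeomorphism $\Psi:\mathcal Z\to\mathbb C$ that takes $K$ to the closed unit disk and $o$ to $0$.

Write $\Psi(g(s))=e^{i\chi(s)}$. Then

$$
F=\chi^{-1}(\arg\Psi)+i\ln|\Psi|
$$

is a diffeomorphism from $\mathcal Z\setminus\{o\}$ onto the cylinder $\mathbb C/2\pi\mathbb Z$, and $F(g(s))=s$.

Let $\xi_k=s_k+i\eta_k$ be a continuous lift of $F(r_k)$. Since $\ddot r_k=(u_k+iv_k\omega_k)e^{i\theta_k}$, a desired acceleration $\ddot\xi_k=\Gamma_k$ is produced by

$$
u_k+iv_k\omega_k=e^{-i\theta_k}\,DF(r_k)^{-1}\big(\Gamma_k-D^2F(r_k)[\dot r_k,\dot r_k]\big). \tag{12}
$$

This determines both inputs as long as $\dot\xi_k\neq0$.

### B. Controller Design

The controller combines familiar tools: a change of plane as in [1], consensus on real-valued path parameters as in [16], and backstepping. Fix $s_d>0$, put $e_k=s_k-2\pi k/N$, and define

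$$
\begin{aligned}
W_k&=s_d\Big[1-\tfrac12\tanh(\mathcal L_k\mathbf e)-i\tanh\eta_k\Big],\\
Z_k&=\log\frac{\dot\xi_k}{W_k},\qquad
\Gamma_k=\dot\xi_k\Big(\frac{\dot W_k}{W_k}-Z_k\Big).
\end{aligned} \tag{13}
$$

The logarithm is continued from its principal value at $t=0$. Besides the common data $F$, $N$ and $s_d$, agent $k$ uses only the labels, states and lifted phases of itself and its neighbors.

**Theorem 4.** *(a) Let $g$ be $N$-balancing with centroid $c$. Under (12) and (13), every solution with $r_k(0)\in\mathcal Z\setminus\{o\}$, $v_k(0)>0$ and arbitrary headings exists for all $t\ge0$. It stays in $\mathcal Z$, its speeds remain positive, and its inputs are bounded. For some $s^*$, the errors $r_k(t)-g(s_dt+s^*+2\pi k/N)$ and their derivatives decay exponentially. In particular, $\sum_k\dot r_k\to0$ and the centroid tends to $c$.*

*(b) Let $\mathcal C$ be an oval and $N\ge3$. Consider any solution of (3), under any inputs, whose speeds lie in a compact subinterval of $(0,\infty)$. Suppose that the distances to $\mathcal C$ and the heading errors relative to its anticlockwise tangent tend to zero, and that the centroid tends to $c$. Then $c\in\overline{\Omega}_N$.*

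*Proof.* (a) Each $W_k$ is bounded, with $\Re W_k\ge s_d/2$. By (13), $\dot Z_k=-Z_k$, and so

$$
\dot\xi_k=W_k\exp\big(Z_k(0)e^{-t}\big)=W_k+O(e^{-t}).
$$

Thus $|\dot\xi_k|$ is bounded above and away from zero. This gives existence for all time, confinement to $\mathcal Z$, and positive speeds.

Let $U=(\mathbf e^\top\mathcal L\mathbf e)^{1/2}$, which is comparable to $\|\mathcal L\mathbf e\|$. Since $\mathcal L\mathbf 1_N=0$,

$$
\frac12\frac{d}{dt}U^2=-\frac{s_d}{2}\sum_k(\mathcal L_k\mathbf e)\tanh(\mathcal L_k\mathbf e)+O(Ue^{-t}).
$$

It follows first that $U$ is bounded. The sum is then at least a positive multiple of $U^2$, so $U$ decays exponentially. The same argument applies to $\dot\eta_k=-s_d\tanh\eta_k+O(e^{-t})$.

Hence $\dot\xi_k-s_d$ decays exponentially, and so does $\xi_k-(s_dt+s^*+2\pi k/N)$ for a common constant $s^*$. The trajectories remain in a compact part of the cylinder, where the derivatives of $F$ and $F^{-1}$ are bounded. This gives the physical error estimates and the input bounds.

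(b) For large $t$, let $x(\varphi_k(t))$ be the point of $\mathcal C$ nearest to $r_k(t)$. The hypotheses eventually place $\dot\varphi_k$ in a compact subinterval of $(0,\infty)$. By the Arzelà–Ascoli theorem, after subtracting multiples of $2\pi$, the translates $\varphi_k(t_j+\cdot)$ converge locally uniformly along some sequence $t_j\to\infty$. The limit is a weakly balanced motion with centroid $c$, so Theorem 1(c) applies. ∎

**Remark 1.** The point $o$ can be chosen away from the initial positions. The limiting motion is collision-free, but (13) does not separate the agents during the transient. The convergence rate and input bounds may depend on the initial state.

## VII. Conclusion and Future Remarks

Exact balancing by forward motion is possible on every oval with three or more variable-speed agents, and formula (1) gives all centroids of admissible balanced motions. For these centroids, the loss of balance observed in [1] can be removed by choosing a different transformation. Outside the closure of that set, no forward motion on the orbit is balanced.

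For $N\ge4$ on a general oval, our parametrization comes from a fixed-point theorem, and an efficient way to compute it would be useful. Other open directions are prescribed speed ratios, collision avoidance during the transient, and the least group size for a given nonconvex orbit.

## Appendix: Proof of Theorem 3

(a) The means of $\mathcal C$ under smooth positive probability densities form a convex set that is dense in $\operatorname{conv}\mathcal C$. This set therefore contains $c$. Parametrizing by the corresponding cumulative distribution gives a parametrization $g_0$ with mean $c$.

For $\lambda\in\mathbb C$ and $s_k=s+2\pi k/N$, let

$$
G_N(s,\lambda)=\frac1N\sum_{k=1}^Ng_0\big(s_k+\langle\lambda,g_0'(s_k)\rangle\big).
$$

These Riemann sums converge with all derivatives, uniformly for $s\in\mathbb R$ and $|\lambda|\le1$, to a function $G(\lambda)$ that does not depend on $s$. We have $G(0)=c$. The derivative $DG(0)$ is the average of $g_0'g_0'^\top$, which is positive definite.

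For large $N$, the implicit function theorem gives a unique small solution $\lambda_N(s)$ of $G_N=c$. It is smooth and $2\pi/N$-periodic. It tends to zero in $C^1$, because $G_N(s,0)\to c$ and $\partial_sG_N\to0$. Hence, for large $N$, the map $g(s)=g_0(s+\langle\lambda_N(s),g_0'(s)\rangle)$ is a parametrization satisfying (4).

(b) *Construction.* We use a polar curve of radius $(1+f(\alpha))/\cos\alpha$ for $|\alpha|\le\pi/4$, where $f\ge0$ is smooth and vanishes near the endpoints. On this sector, $\Re r-1=f$. Close the curve with a fixed smooth polar arc, and let $C\ge2$ bound the total variation of $\Re r$ on that arc.

Put $J=N+1$ and $H_j=(2N)^{j-J}$, and fix an integer $R>2NC/H_1$. For $1\le j\le J$, a *bump of level $j$* is an interval on which $f$ rises monotonically from $0$ to $H_j$ and then falls monotonically to $0$. We count the closing arc as a bump of level $J+1$.

A *$0$-block* is an interval on which $f=0$. A *$j$-block* consists of a $(j-1)$-block followed by $R$ *units*, where each unit is a bump of level $j$ followed by a $(j-1)$-block. Let the whole sector be a $J$-block. Along the periodically extended curve, any two bumps of level greater than $j$ are then separated by a full $j$-block.

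*Obstruction.* Suppose that at most $N$ agents perform a weakly balanced motion. Let $S_j(t)$ be the sum of $\Re r_k-1$ over the agents on bumps of level $j$. These functions are continuous, and $S_1+\dots+S_{J+1}$ is constant. Moreover, for $j\le J$,

$$
S_j\ge0,\qquad S_1+\dots+S_{j-1}\le NH_{j-1}=H_j/2 .
$$

We claim the following for $1\le j\le J$. Any compact time interval in which some agent crosses a $j$-block has a compact subinterval on which $S_j>0$ and in which some agent crosses a $(j-1)$-block.

To see this, pass to a shortest subinterval in which some agent crosses a $j$-block. By minimality, each agent meets the interior of at most one bump of level greater than $j$ during this time. So $S_{j+1}+\dots+S_{J+1}$ has total variation at most $NC$, and the same holds for $S_1+\dots+S_j$.

The crossing agent traverses $R$ units. During one of them, the variation of $S_1+\dots+S_j$ is at most $NC/R<H_j/2$. This sum is at least $H_j$ when the agent is at the top of the bump, so it exceeds $H_j/2$ throughout the unit. Hence $S_j>0$ there. The unit contains a $(j-1)$-block, which proves the claim.

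Some agent circulates forever and therefore crosses a $J$-block. Applying the claim for $j=J,\dots,1$ gives an instant at which $S_1,\dots,S_J$ are all positive. This requires $N+1$ different agents, a contradiction. ∎
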